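# When More Communication Hurts: A Sharp Threshold for Localized Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Localized Predictive Control (LPC), the algorithm for networked online convex optimization in which each agent optimizes over the next $k$ time steps and its $r$-hop neighborhood. Existing guarantees for LPC require slowly growing neighborhoods or very weak spatial coupling. We show that such a restriction is necessary, and we find the exact one. On networks of maximum degree $\Delta\ge3$, LPC has a phase transition when the relative strength of the spatial costs crosses
$$\lambda_c(\Delta)=\frac{2}{\sqrt{2+2(\Delta-1)^2}-\Delta}.$$
Below $\lambda_c$, its competitive ratio is $1+O(\sqrt r\,\Lambda^r+\Lambda_T^k)$ on every such network, for explicit $\Lambda,\Lambda_T<1$, and $\Lambda$ cannot be improved. Above $\lambda_c$, its competitive ratio is infinite for every $k\ge2$ and every sufficiently large $r$, although agents who never communicate achieve a finite ratio. The same threshold decides whether any local algorithm can guarantee an accurate decision to every individual agent.

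## 1 Introduction

A simple way to control a large network is to let each agent solve the part of the problem it can see and carry out its own part of the solution. This rule needs no step sizes and no negotiation, and its decisions are easy to explain. These features are attractive in applications such as multiproduct pricing and power systems.

Lin et al. (2022) formalized the rule as Localized Predictive Control and gave its first competitive analysis. In their model, node costs are $\mu$-strongly convex and spatial interaction costs are $\ell_S$-smooth. Their bound has the spatial term $h(r)^2\rho_S^r$, where $\rho_S<1$ and $h(r)$ is the largest number of agents at distance $r$ from one agent. This term tends to zero on grids, but it can diverge when neighborhoods grow exponentially. For general networks of degree $\Delta$, their explicit guarantee assumes $\ell_S/\mu\le\Delta^{-7}$ and weak temporal coupling.

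One might suspect that the restriction comes from the proof. The objective is well conditioned regardless of the size of the network, and a larger radius only gives each agent more correct information. This leads to the following question: *Does LPC approach the offline optimum on all bounded-degree networks as its radius grows, and if not, exactly when does it fail?*

**Contributions.** We answer this question for every $\Delta\ge3$ and every value of $\ell_S/\mu$ except the critical value.

| $\Delta$ | 3 | 4 | 10 | large |
|---|---|---|---|---|
| Earlier sufficient bound on $\ell_S/\mu$ | $0.00046$ | $0.00006$ | $10^{-7}$ | $\Delta^{-7}$ |
| Exact threshold $\lambda_c(\Delta)$ | $12.32$ | $4.24$ | $0.71$ | $\sim 2(1+\sqrt2)/\Delta$ |

Below the threshold, we bound the competitive ratio with no condition on neighborhood growth or on the strength of temporal coupling (Theorem 3.3). The proof rests on a perturbation bound that follows an energy flux along non-backtracking walks (Theorem 3.2).

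We then construct instances that attain the spatial decay factor of this bound (Theorem 3.5). Above the threshold, the same instances make LPC unstable. Their costs are quadratic and time-invariant, and the optimal cost is bounded, but LPC's cost grows at least linearly in time.

Two further results describe the scope of this phenomenon. For scalar actions with quadratic interactions, which include the pricing application of Lin et al. (2022), LPC converges at every coupling strength (Theorem 3.4). For the error of the worst-off agent in a single step, LPC is optimal up to a constant factor below the threshold, and no local algorithm has bounded error above it (Theorem 3.7).

**Related Work.** Our results connect three lines of work.

*Networked online optimization.* The closest work is Lin et al. (2022), whose model and algorithm we use unchanged. We also follow their reduction from per-step errors to a competitive ratio, which builds on Lin et al. (2021). Li et al. (2024) and Bhuyan et al. (2024) design other algorithms for related models. A large radius is known to be harmful when distant information arrives late (Moeller & Krishnamachari, 2026). In our setting, all information is exact and immediate.

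*Overlapping decomposition.* One step of LPC resembles a restricted additive Schwarz step (Cai & Sarkis, 1999) with one subdomain per agent. Analyses of such schemes on graphs combine exponential decay of sensitivity with a sum over the boundary (Shin et al., 2020; 2022). Guarantees for truncated linear-quadratic controllers likewise assume subexponential growth (Shin et al., 2023). These results give sufficient conditions. We know of no earlier sharp threshold or instability example for LPC.

*Correlation decay.* Bounding influence by a sum over walks, using a potential that is tight on trees, is familiar from spin systems (Weitz, 2006; Sinclair et al., 2017). Our potential is specific to smooth convex costs. The exponential weights we use in time follow Combes & Thomas (1973). Theorem 3.4 uses the walk-summability idea of Malioutov et al. (2006).

**Notation.** We write $N_v^r$ for the set of vertices within distance $r$ of $v$, and $\partial N_v^r=N_v^r\setminus N_v^{r-1}$. Let $d=\Delta-1$ and $[q]=\{1,\dots,q\}$. A walk is *non-backtracking* if it never immediately reverses an edge. The symbol $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\Delta$ and the four parameters in Assumption 2.1.

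## 2 Problem Setting

Agents occupy the vertices of a finite graph $\mathcal G=(\mathcal V,\mathcal E)$ with degrees at most $\Delta$, where $\Delta\ge3$. Starting from a given $x_0$, agent $v$ chooses $x_t^v\in D_t^v\subseteq\mathbb R^n$ at times $t=1,\dots,H$. The total cost is
$$\Phi(x)=\sum_{t=1}^H\Big[\sum_{v\in\mathcal V}\big(f_t^v(x_t^v)+c_t^v(x_t^v,x_{t-1}^v)\big)+\sum_{(u,v)\in\mathcal E}s_t^{(u,v)}(x_t^u,x_t^v)\Big].$$

**Assumption 2.1.** All costs are nonnegative, convex and twice continuously differentiable. For positive constants $\mu\le\ell_f$, $\ell_T$ and $\ell_S$:

- the node costs $f_t^v$ are $\mu$-strongly convex and $\ell_f$-smooth;
- the temporal costs $c_t^v$ are $\ell_T$-smooth and the spatial costs $s_t^{(u,v)}$ are $\ell_S$-smooth, jointly in their two arguments;
- each $D_t^v$ has nonempty interior and is defined by finitely many convex, twice continuously differentiable inequalities.

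Let $x^*$ minimize $\Phi$, and put $\mathrm{OPT}=\Phi(x^*)$. The *competitive ratio* of an algorithm is the supremum of $\Phi(x)/\mathrm{OPT}$ over graphs, horizons and instances.

### 2.1 Information Availability Model

At time $t$, agent $v$ sees the costs and feasible sets in $N_v^r$ for times $t,\dots,t+k-1$. It also sees the actions taken in $N_v^r$ at time $t-1$. For $t>H$ we set $f_t^v=\frac\mu2\|\cdot\|^2$, with no interactions or constraints.

Let $\theta_t^v$ minimize $f_t^v$ over $D_t^v$. Strong convexity gives
$$\|x^*-\theta\|^2\le 2\,\mathrm{OPT}/\mu. \tag{1}$$
A nonnegative $\ell$-smooth function satisfies $\Phi(\theta)\le2\Phi(x^*)+\ell\|\theta-x^*\|^2$. Hence playing $\theta$, which requires no communication, has competitive ratio at most $2+2(\ell_f+\Delta\ell_S+2\ell_T)/\mu$.

## 3 Algorithm and Main Results

We recall LPC in Section 3.1 and state the perturbation bound in Section 3.2. Sections 3.3 and 3.4 give the upper and lower bounds. Proofs are in the appendices.

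### 3.1 Localized Predictive Control (LPC)

Fix $k\ge2$ and $r\ge1$. At time $t$, agent $v$ proceeds as follows (Lin et al., 2022).

1. It fixes the actions at time $t-1$ to their observed values.
2. It declares the actions in $\{t,\dots,t+k-2\}\times N_v^{r-1}$ *free*, and fixes all other present and future actions to $\theta$.
3. It minimizes the total cost over the free actions, subject to their constraints. We call the solution its *plan*.
4. It plays the $(t,v)$ entry of its plan.

Every cost involving a free action is visible to $v$. We write $\mathrm{CR}_n(k,r)$ for the competitive ratio of LPC in dimension $n$, and $\mathrm{CR}(k,r)=\sup_n\mathrm{CR}_n(k,r)$.

### 3.2 Perturbation Analysis

**Definition 3.1.** For $\Delta\ge2$ and $\lambda>0$, let $\beta(\Delta,\lambda)$ be the unique root in $(0,1)$ of
$$(1+d\beta)(1+d/\beta)=(\Delta+2/\lambda)^2,\qquad d=\Delta-1. \tag{2}$$
The spatial and temporal decay factors are
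$$\Lambda=d\,\beta(\Delta,\ell_S/\mu),\qquad \Lambda_T=\beta(2,\ell_T/\mu)=\Big(\frac{\sqrt{1+2\ell_T/\mu}-1}{\sqrt{1+2\ell_T/\mu}+1}\Big)^2.$$

The left side of (2) decreases on $(0,1)$ and equals $2+2d^2$ at $\beta=1/d$. Thus $\Lambda<1$ exactly when $\ell_S/\mu<\lambda_c(\Delta)$, and $\Lambda>1$ exactly when $\ell_S/\mu>\lambda_c(\Delta)$.

Earlier perturbation bounds estimate the influence of each boundary action separately. These influences cannot all be maximal at once, so we bound their combined effect.

**Theorem 3.2.** *Suppose $\Lambda<1$ and $r\ge C$, and let $\omega=1-r^{-1/2}$. There is a symmetric nonnegative matrix $W$, depending only on $\mathcal G$, $r$ and the parameters, whose row sums are $O(\Lambda^r)$ and which has the following property.*

*Solve the problem of agent $v$ at time $t$ twice, with different fixed values on $\{t,\dots,t+k-2\}\times\partial N_v^r$. Let $\delta$ be the difference of the solutions. Let $g,g'$ be the gradients of the cost with respect to $x_t^v$ at the two solutions. Then*
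$$\|\delta_t^v\|^2+\|g-g'\|^2\le\sum_{u\in\partial N_v^r}W_{vu}\sum_{j=0}^{k-2}\omega^j\|\delta_{t+j}^u\|^2.$$

### 3.3 From Perturbations to Competitive Bounds

Because $W$ is symmetric, summing Theorem 3.2 over the agents introduces no factor of $h(r)$. The gradient estimate makes the excess cost quadratic in the errors, even when constraints are active.

**Theorem 3.3.** *If $\ell_S/\mu<\lambda_c(\Delta)$, then for all $k,r\ge C$,*
$$\mathrm{CR}(k,r)\le1+O\big(\sqrt r\,\Lambda^r+\Lambda_T^k\big).$$

One important class of instances needs no restriction on the coupling.

**Theorem 3.4.** *Let $\bar\ell=\mu+\Delta\ell_S+2\ell_T$. On instances with $n=1$ and quadratic interaction costs, for all $k,r\ge C$, LPC has competitive ratio at most*
$$1+O\big(r(1-\mu/\bar\ell)^{2r}+\Lambda_T^k\big).$$

This covers the multiproduct pricing model of Lin et al. (2022, Appendix B) on every product network of bounded degree.

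### 3.4 A Lower Bound

Our main result shows that the decay factor and the threshold in Theorem 3.3 are both exact.

**Theorem 3.5.** *Fix $\Delta\ge3$ and the parameters in Assumption 2.1.*

*(a) For every $\epsilon\in(0,\Lambda)$ there are $n$ and $r_0$ such that $\mathrm{CR}_n(k,r)\ge1+(\Lambda-\epsilon)^r$ for all $k\ge2$ and $r\ge r_0$.*

*(b) If $\ell_S/\mu>\lambda_c(\Delta)$, there are $n$ and $r_0$ such that $\mathrm{CR}_n(k,r)=\infty$ for all $k\ge2$ and $r\ge r_0$.*

*The instances are time-invariant. Their node costs are $\frac\mu2\|x\|^2$, their interaction costs are quadratic forms, and their feasible sets are polyhedra containing $0$.*

The graph depends on $r$, but the dimension $n$ does not. Part (b) holds however small $\ell_T>0$ is.

The construction exploits disagreement between plans. A set of sources pulls on a switching network. Different agents see different subsets of the sources, and each subset sets the switches differently. As a result, each of exponentially many agents predicts that the pull will be concentrated on itself, and all of them move. When $\Lambda>1$, their moves are large enough to restore the pull of every source, and the cycle repeats.

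Theorems 3.3 and 3.5 together give the phase transition.

**Corollary 3.6.** *If $\ell_S/\mu<\lambda_c(\Delta)$, then $(\mathrm{CR}(k,r)-1)^{1/r}\to\Lambda$ as $r\to\infty$ and $k/r\to\infty$. If $\ell_S/\mu>\lambda_c(\Delta)$, then LPC is not competitive for any $k\ge2$ and any sufficiently large $r$.*

The threshold also limits algorithms other than LPC. Call an instance *normalized* if $H=1$, temporal costs vanish, and $\|\nabla s_1^{(u,v)}(\theta_1^u,\theta_1^v)\|\le1$ on every edge. The *individual error* of an algorithm is the supremum of $\|x_1^v-x_1^{*v}\|^2$ over normalized instances and agents.

**Theorem 3.7.** *If $\ell_S/\mu<\lambda_c(\Delta)$, then LPC has individual error $O(\Lambda^r)$, and every algorithm with radius $r$ has individual error $\Omega(\Lambda^r)$. If $\ell_S/\mu>\lambda_c(\Delta)$, then every algorithm with finite radius has infinite individual error.*

*Remark.* Theorem 3.3 is incompatible with the constants printed in the lower bound of Lin et al. (2022, Theorem 3.6), for two reasons. First, the proof there bounds entries of an inverse matrix from below and then needs their squares, so the first branch of its factor $\lambda_S$ should be squared. Second, its instances have twice the nominal smoothness ratios. After rescaling, its temporal factor equals $\Lambda_T$.

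## 4 Concluding Remarks

On networks of bounded degree, a single explicit number $\Lambda$ governs the worst-case value of communication to LPC. When $\Lambda<1$, it is the exact exponential rate at which a larger radius improves the competitive ratio. When $\Lambda>1$, a large radius can make LPC unboundedly worse than not communicating.

We have not settled the critical case $\Lambda=1$. Our lower bound also uses constraints and a large, though fixed, dimension. It would be useful to know the smallest dimension in which instability occurs, and the threshold for unconstrained quadratic costs.

## References

Bhuyan, N., Mukherjee, D., and Wierman, A. Optimal decentralized smoothed online convex optimization. arXiv:2411.08355, 2024.

Bollobás, B. and Fernandez de la Vega, W. The diameter of random regular graphs. *Combinatorica*, 1982.

Cai, X.-C. and Sarkis, M. A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.*, 1999.

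Combes, J.-M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

Li, P., Yang, J., Wierman, A., and Ren, S. Learning-augmented decentralized online convex optimization in networks. *Proc. ACM Meas. Anal. Comput. Syst.*, 2024.

Lin, Y., Hu, Y., Shi, G., Sun, H., Qu, G., and Wierman, A. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021.

Lin, Y., Gan, J., Qu, G., Kanoria, Y., and Wierman, A. Decentralized online convex optimization in networked systems. *ICML*, 2022. arXiv:2207.05950.

Malioutov, D., Johnson, J., and Willsky, A. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

Moeller, S. and Krishnamachari, B. A theory of information architecture for networked decisions: freshness, locality, and coordination. arXiv:2609.06351, 2026.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

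Shin, S., Zavala, V., and Anitescu, M. Decentralized schemes with overlap for solving graph-structured optimization problems. *IEEE Trans. Control Netw. Syst.*, 2020.

Shin, S., Anitescu, M., and Zavala, V. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 2022.

Shin, S., Lin, Y., Qu, G., Wierman, A., and Anitescu, M. Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.*, 2023.

Sinclair, A., Srivastava, P., Štefankovič, D., and Yin, Y. Spatial mixing and the connective constant: optimal bounds. *Probab. Theory Related Fields*, 2017.

Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

## A Perturbation Bounds

We use two standard facts.

- A convex $\ell$-smooth function $s$ is *cocoercive*: $\langle\nabla s(x)-\nabla s(x'),x-x'\rangle\ge\|\nabla s(x)-\nabla s(x')\|^2/\ell$ (Nesterov, 2004, Theorem 2.1.5).
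- Suppose $x$ and $x'$ are both optimal in a block $i$, over the same convex set, given their other blocks. Adding the two first-order conditions gives
$$\langle\nabla_i\Phi(x)-\nabla_i\Phi(x'),x_i-x_i'\rangle\le0. \tag{3}$$

### A.1 A Flux Inequality

In the following lemma, $\Delta\ge2$ and $\mu,\ell>0$ are arbitrary. In applications, $\delta_u$ is a difference of actions. The vector $F_{uw}$ is the corresponding difference of gradients, with respect to $u$, of the cost on the edge $(u,w)$.

**Lemma A.1.** *Let $\beta=\beta(\Delta,\ell/\mu)$, and suppose $d\beta<1$. Consider a finite graph with degrees at most $\Delta$ and a vertex set $U$. Suppose that vectors $\delta_u$ and $F_{uw}$ in a Euclidean space satisfy*
$$\langle F_{uw},\delta_u\rangle+\langle F_{wu},\delta_w\rangle\ge\big(\|F_{uw}\|^2+\|F_{wu}\|^2\big)/\ell\quad\text{on every edge}, \tag{E}$$
$$\mu\|\delta_u\|^2+\sum_{w\sim u}\langle F_{uw},\delta_u\rangle\le0\quad\text{for every }u\in U. \tag{V}$$
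*Then, for every $v\in U$,*
$$\mu\|\delta_v\|^2+\frac1\ell\sum_{w\sim v}\|F_{vw}\|^2\le\frac\ell4\sum_\pi\beta^{|\pi|-1}\|\delta_{\mathrm{end}(\pi)}\|^2,$$
*where $\pi$ ranges over the non-backtracking walks from $v$ that end at their first vertex outside $U$.*

*Proof.* Put $p_{uw}=\delta_u-\frac2\ell F_{uw}$, and define the flux from $u$ to $w$ by
$$J_{uw}=\|\delta_u\|^2-\|p_{uw}\|^2=\frac4\ell\Big(\langle F_{uw},\delta_u\rangle-\frac{\|F_{uw}\|^2}\ell\Big).$$
Then $J_{uw}\le\|\delta_u\|^2$, and (E) says that $-J_{uw}\le J_{wu}$.

Let $u\in U$. Pad its list of neighbors to length $\Delta$ with dummies for which $F_{uw}=0$. By (V), $\sum_w\langle p_{uw},\delta_u\rangle\ge(\Delta+2\mu/\ell)\|\delta_u\|^2$. For any true neighbor $w$, the Cauchy–Schwarz inequality therefore gives
$$(\Delta+2\mu/\ell)^2\|\delta_u\|^2\le\Big(\sum_{w'}\|p_{uw'}\|\Big)^2\le\Big(1+\frac d\beta\Big)\Big(\|p_{uw}\|^2+\beta\sum_{w'\ne w}\|p_{uw'}\|^2\Big).$$
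By (2), the last factor is at least $(1+d\beta)\|\delta_u\|^2$. Dummies carry no flux, so rearranging yields
$$J_{uw}\le-\beta\sum_{w'\sim u,\ w'\ne w}J_{uw'}\le\beta\sum_{w'\sim u,\ w'\ne w}J_{w'u}. \tag{4}$$

At $v$, conditions (V) and (E) give
$$\mu\|\delta_v\|^2+\frac1\ell\sum_w\|F_{vw}\|^2\le-\frac\ell4\sum_wJ_{vw}\le\frac\ell4\sum_wJ_{wv}.$$
Repeatedly expand each flux out of a vertex in $U$ by (4). Bound each flux out of a vertex $u\notin U$ by $\|\delta_u\|^2$. The unfinished walks of length $j$ contribute at most $\Delta(d\beta)^{j-1}\max_u\|\delta_u\|^2$, which tends to zero. ∎

We also apply the lemma to the time axis, with $\Delta=2$ and $\ell=\ell_T$. Suppose two global trajectories are both optimal at all times strictly between $t_0$ and $t_1$. Cocoercivity gives (E), and (3) gives (V). Their difference therefore satisfies
$$\|\delta_\tau\|^2\le C\big(\Lambda_T^{\tau-t_0}\|\delta_{t_0}\|^2+\Lambda_T^{t_1-\tau}\|\delta_{t_1}\|^2\big),\qquad t_0\le\tau\le t_1. \tag{5}$$
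This recovers the temporal bound of Lin et al. (2021).

### A.2 Proof of Theorem 3.2

Group the differences at agent $u$ into a vector $\delta_u=(\delta_t^u,\dots,\delta_{t+k-2}^u)$. Give time $t+j$ the weight $\omega^j$ in the inner product. Let $F_{uw}$ collect the differences of the spatial gradients. Cocoercivity at each time gives (E) with $\ell=\ell_S$.

To obtain (V), fix $u\in N_v^{r-1}$. Multiply (3) at $(\tau,u)$ by $\omega^{\tau-t}$, and sum over the free times. The node costs contribute at least $\mu\|\delta_u\|^2$. Let $(Y,Y')$ be the gradient difference of $c_{\tau+1}^u$ in its earlier and later arguments. Since $\delta_{t-1}^u=\delta_{t+k-1}^u=0$, this cost contributes $\omega^{\tau-t}$ times
$$\langle Y,\delta_\tau^u\rangle+\omega\langle Y',\delta_{\tau+1}^u\rangle\ge\frac\omega{\ell_T}\|Y\|^2+(1-\omega)\langle Y,\delta_\tau^u\rangle\ge-\frac{\ell_T(1-\omega)^2}{4\omega}\|\delta_\tau^u\|^2.$$
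For $r\ge4$, condition (V) therefore holds on $U=N_v^{r-1}$ with $\mu$ replaced by $\mu_r=\mu-\ell_T/(2r)$.

Put $\beta_r=\beta(\Delta,\ell_S/\mu_r)$. Then $d\beta_r=\Lambda(1+O(1/r))$, which is bounded away from $1$ for $r\ge C$. Let $n_j(v,u)$ count the non-backtracking walks of length $j$ from $v$ to $u$, and set
$$W_{vu}=C\sum_{j\ge r}\beta_r^{\,j}\,n_j(v,u).$$
Reversing walks shows that $W$ is symmetric. Its row sums are at most $C\sum_{j\ge r}\Delta d^{j-1}\beta_r^j=O(\Lambda^r)$.

A walk from $v$ needs at least $r$ steps to leave $U$, and it first leaves at a vertex of $\partial N_v^r$. Moreover, smoothness and $\omega\ge\frac12$ give
$$\|\delta_t^v\|^2+\|g-g'\|^2\le C\Big(\|\delta_v\|^2+\sum_w\|F_{vw}\|^2\Big).$$
Lemma A.1 completes the proof. ∎

## B Competitive Bounds

Let $x$ be the trajectory of LPC. For each $t$, consider two centralized trajectories that start from $x_{t-1}$. The trajectory $\hat x^t$ is optimal subject to $\hat x^t_{t+k-1}=\theta_{t+k-1}$. The trajectory $\bar x^t$ is the optimal continuation over the whole remaining horizon.

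Let $g_t^v$ be the gradient of the cost with respect to $x_t^v$ at the plan of agent $v$, and write $g_t=(g_t^v)_v$. Define
$$Q_t=\|x_t-\hat x_t^t\|^2+\|g_t-\nabla_t\Phi(\hat x^t)\|^2.$$

**Lemma B.1.** *Suppose $Q_t\le\sum_{j=0}^{k-2}\varepsilon_j\|\hat x^t_{t+j}-\theta_{t+j}\|^2$ for all $t$, where $\varepsilon_j\ge0$. Let $\varepsilon=\Lambda_T^k+\sum_j\varepsilon_j$. If $\varepsilon\le1/C$, then $\Phi(x)\le(1+C\varepsilon)\mathrm{OPT}$.*

*Proof.* Put $E_t=\|x_t-x_t^*\|^2$ and $B_t=\|x_t^*-\theta_t\|^2$. Then $E_0=0$, and $\sum_tB_t\le C\,\mathrm{OPT}$ by (1). After time $H$, all the trajectories vanish. Three applications of (5) give
$$\|\bar x_\tau^t-x_\tau^*\|^2\le CE_{t-1}\qquad(\tau\ge t-1),$$
$$\|\hat x_\tau^t-x_\tau^*\|^2\le C(E_{t-1}+B_{t+k-1})\qquad(t\le\tau\le t+k-1),$$
$$\|\hat x_\tau^t-\bar x_\tau^t\|^2\le C\Lambda_T^k(E_{t-1}+B_{t+k-1})\qquad(\tau=t,t+1).$$
Consequently, $R_t:=\|x_t-\bar x_t^t\|^2+\|g_t-\nabla_t\Phi(\bar x^t)\|^2$ satisfies
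$$R_t\le C\varepsilon(E_{t-1}+B_{t+k-1})+C\sum_j\varepsilon_jB_{t+j}.$$
Summing over $t$ gives $\sum_tR_t\le C\varepsilon(\sum_tE_t+\mathrm{OPT})$.

Next, $x_\tau-x_\tau^*=\sum_{t=1}^\tau(\bar x_\tau^{t+1}-\bar x_\tau^t)$. By (5), the $t$-th term has norm at most $C\Lambda_T^{(\tau-t)/2}R_t^{1/2}$. Young's convolution inequality gives $\sum_tE_t\le C\sum_tR_t$. For small $\varepsilon$, both sums are therefore at most $C\varepsilon\,\mathrm{OPT}$.

Optimality of each plan gives $\langle g_t^v,x_t^v-x_t^{*v}\rangle\le0$. We also have $\|g_t-\nabla_t\Phi(x^*)\|^2\le2R_t+CE_{t-1}$. By smoothness and the Cauchy–Schwarz inequality,
$$\Phi(x)-\Phi(x^*)\le\langle\nabla\Phi(x^*)-g,\,x-x^*\rangle+C\|x-x^*\|^2\le C\varepsilon\,\mathrm{OPT}.\qquad∎$$

### B.1 Proof of Theorem 3.3

The restriction of $\hat x^t$ to $N_v^r$ solves the problem of agent $v$ when the values on $\partial N_v^r$ are taken from $\hat x^t$. Compare it with the plan of $v$ using Theorem 3.2, and sum over $v$. Since $W$ has column sums $O(\Lambda^r)$, the hypothesis of Lemma B.1 holds with $\varepsilon_j=C\Lambda^r\omega^j$. These numbers sum to at most $C\sqrt r\,\Lambda^r$. ∎

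### B.2 Proof of Theorem 3.4

Fix $t$. Let $S$ be the Hessian of the interaction costs on the sites $\{t,\dots,t+k-2\}\times\mathcal V$. Form $\bar S$ by replacing each off-diagonal entry of $S$ by minus its absolute value. This preserves the eigenvalues of the $2\times2$ Hessian of each interaction, so $0\preceq\bar S\preceq(\bar\ell-\mu)I$. Hence $T=I-(\mu I+\bar S)/\bar\ell$ has nonnegative entries and norm at most $\rho=1-\mu/\bar\ell$.

Let $\delta$ be the plan of $v$ minus $\hat x^t$. Let $b=|\hat x^t-\theta|$ entrywise, and let $b^v$ be $b$ with its entries at the free sites set to zero. At a free site $i$, (3) gives $\mu\delta_i^2+\delta_i(S\delta)_i\le0$, which implies $|\delta_i|\le(T|\delta|)_i$. At every other site, $|\delta_i|=b_i$. Thus $|\delta|\le T|\delta|+b^v$, and so $|\delta|\le\sum_{m\ge0}T^mb^v$.

At $(t,v)$ and its adjacent sites, the terms with $m<r-1$ vanish. At those sites, $|\delta|\le\sum_{m\ge r-1}T^mb$, and this vector does not depend on $v$. Each factor $T$ moves at most one step in time. Summing over $v$ therefore gives
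$$Q_t\le C\Big(\sum_{m\ge r-1}\rho^m\|b_{t:t+m+1}\|\Big)^2\le C\rho^r\sum_{m\ge r-1}\rho^m\|b_{t:t+m+1}\|^2.$$
Lemma B.1 applies with $\sum_j\varepsilon_j\le C\rho^r\sum_{m\ge r-1}(m+2)\rho^m=O(r\rho^{2r})$. ∎

## C Proof of Theorem 3.5

We first build trees that attain the decay factor in Lemma A.1. We then connect many such trees into a switching network, and compute the plans that LPC makes on it.

### Step 1: Amplifying wires

Let $\beta=\beta(\Delta,\ell_S/\mu)$ and $\alpha=\sqrt{\beta/d}<1$, so that $d\alpha=\sqrt\Lambda$. The vectors $(1,-\alpha)$ and $(-d,1/\alpha)$ have inner product $-\Delta$. By (2), the product of their norms is $\Delta+2\mu/\ell_S$.

Let $(\xi,\zeta)$ be the unit vector bisecting the angle between them. Its inner products with the two vectors are positive, and their product is
$$(\xi-\alpha\zeta)(\zeta/\alpha-d\xi)=\tfrac12\big[(\Delta+2\mu/\ell_S)-\Delta\big]=\mu/\ell_S. \tag{6}$$
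Positivity gives $\xi>\alpha\zeta>\beta\xi$, so $\xi,\zeta>0$. Put $\nu=\alpha(\xi-\alpha\zeta)/\zeta>0$.

A *wire* is a rooted subtree of the network, with one nonnegative scalar variable at each of its vertices. Each of its edges carries the $\ell_S$-smooth cost
$$\tfrac{\ell_S}2(\xi x_{\rm parent}-\zeta x_{\rm child})^2.$$

**Lemma C.1.** *Suppose that every non-root vertex $u$ of a wire, with parent $p(u)$ and $d_u\le d$ children, satisfies*
$$(\mu+\ell_S\zeta^2+d_u\ell_S\xi^2)x_u\ge\ell_S\xi\zeta\Big(x_{p(u)}+\sum_{w:\,p(w)=u}x_w\Big). \tag{7}$$
*Then every non-root $u$ satisfies $x_u\ge\nu\sum_w\alpha^{\mathrm{dist}(u,w)}x_w$. The sum is over the leaves of the subtree at $u$, and distances are measured in the wire.*

*Proof.* Multiply (7) by $\alpha/(\ell_S\xi\zeta)$. By (6), the coefficient of $x_u$ becomes $1+d_u\alpha^2-(d-d_u)\nu$. With $\phi_u=x_u-\alpha x_{p(u)}$, the inequality reads
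$$\phi_u\ge\alpha\sum_{w:\,p(w)=u}\phi_w+(d-d_u)\nu x_u.$$
Induct from the leaves, and use $x_u\ge\phi_u$. ∎

### Step 2: The graph

*Modules.* For large even $N$, there are $\Delta$-regular graphs on $N$ vertices with diameter $(1+o(1))\log_dN$ (Bollobás & Fernandez de la Vega, 1982). In such a graph, choose a maximal set of edges at pairwise distance more than $\sqrt{\log N}$. By maximality, it has $N^{1-o(1)}$ members. Discard one if necessary, so that their number $q$ is even.

Subdivide each chosen edge, and attach a pendant vertex, called a *terminal*, to the new vertex. The chosen edges are far apart, so the diameter grows by a factor of at most $1+o(1)$. We obtain a graph $\Gamma$ with degrees at most $\Delta$. Its terminals, labeled by $[q]$, are at mutual distance at most $m-2$, for an integer $m=(1+o(1))\log_dq$.

Call two terminals *far* if their distance is at least $m_-=\lfloor\log_d(q/4)\rfloor$. At most $d^{m_-}\le q/4$ vertices lie within distance $m_-$ of a terminal. Each terminal is therefore far from at least $q/4$ terminals of each parity. Put $\chi=m-m_-=o(m)$.

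*Parameters.* Fix a large module $\Gamma$, independently of $r$. Set
$$m_+=m+2\chi+9,\qquad K=\lceil r/m_+\rceil,\qquad L=(\chi+3)K.$$
For all large $r$, we have $2^K\ge2q$ and
$$3L+3K\ \le\ Km+2L+2K\ <\ r\ \le\ Km_-+3L. \tag{8}$$
Indeed, the expressions on either side of $r$ equal $K(m_+-1)$ and $Km_+$.

*Butterfly.* The graph $\mathcal B$ has *junctions* $(i,b)$ for $0\le i\le K$ and words $b\in[q]^K$. For each stage $i\in[K]$ and each choice of the digits other than the $i$-th, it contains a copy of $\Gamma$. For each word $b$ with those digits, terminal $b_i$ of this copy is joined to both $(i-1,b)$ and $(i,b)$.

Three distance estimates hold in $\mathcal B$.

- If $a$ and $b$ agree in their first $i$ digits, then $(K,a)$ and $(i,b)$ are within distance $(K-i)m$.
- There is a path of length $2K$ from $(K,a)$ to $(0,a)$, through the junctions $(i,a)$.
- If $a_j$ is far from $b_j$ for every $j$, then every walk from $(K,a)$ to $(0,b)$ has length at least $Km_-$.

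For the last estimate, fix $j$. Map each stage-$j$ module identically onto $\Gamma$, and map every other vertex to the terminal named by its $j$-th digit. All edges outside the stage-$j$ modules collapse. The walk must therefore use at least $m_-$ edges of stage $j$.

*Network.* Take a *main* copy of $\mathcal B$, and auxiliary copies $\mathcal B_{j,e}$ for $j\in[K+1]$ and $e\in[q]$. Extend each word $a$ by the dummy digit $a_{K+1}=1$. Each junction will store two digits of an address, at positions
$$j_0(i,b)=i+1,\qquad j_1(i,b)=1+\min\big(\{j:\ i<j\le K,\ b_j\text{ even}\}\cup\{K\}\big).$$
If $b'$ agrees with $b$ outside digit $i$, and $b_i'$ has parity $\sigma\in\{0,1\}$, then
$$j_1(i-1,b')=j_\sigma(i,b). \tag{9}$$

A *connector* is a new complete binary tree of depth $K$. A path of length $L$ joins its root to a junction of the main copy. Further disjoint paths of length $L$ join distinct leaves to the same junction in specified auxiliary copies. We add two families of connectors.

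- For each word $a$, the *output connector* at $(K,a)$ reaches the copies $\mathcal B_{j,a_j}$ for $j\in[K+1]$. Its root is the agent $o_a$.
- For each word $b$, the *input connector* at $(0,b)$ reaches the $2q$ distinct copies $\mathcal B_{j_\sigma(0,b),e}$ for $\sigma\in\{0,1\}$ and $e\in[q]$. Its endpoint in such a copy is the *source* $(b,\sigma,e)$.

All degrees are at most $\Delta$. Call a main junction $(i,b)$ *aligned* with $a$ if $b_j=a_j$ for $j\le i$, and $b_j$ is far from $a_j$ for $i<j\le K$.

**Lemma C.2.** *Let $(0,b)$ be aligned with $a$. If $e=a_{j_\sigma(0,b)}$, the connector path from $(0,b)$ to the source $(b,\sigma,e)$ lies in $N_{o_a}^{r-1}$. Otherwise, this source lies outside $N_{o_a}^{r-1}$.*

*Proof.* In the first case, both ends of the path lie in copies reached by the output connector of $a$. They are thus within distance $K+L+Km$ of $o_a$. The path has length $2L+K$, so all of it lies within distance $Km+2L+2K<r$.

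In the second case, a walk from $o_a$ to the source uses at least $L$ edges to reach its first copy of $\mathcal B$. It must later change copies, which takes at least $2L$ connector edges. Its edges inside the copies project to a walk in $\mathcal B$ from $(K,a)$ to $(0,b)$. Its length is therefore at least $3L+Km_-\ge r$. ∎

### Step 3: Costs and constraints

With $\bar\ell=\mu+\Delta\ell_S+2\ell_T$, define
$$\eta=\frac{\ell_S\xi\zeta}{\bar\ell},\qquad\eta_T=\frac{\ell_T}{4q\bar\ell},\qquad A=\frac{\eta\nu q\alpha^m}{12},\qquad M=\frac{3}{\eta_T\,\eta^{2L+K}}.$$
Note that $\eta<1$, and that $\eta$ does not depend on $\Gamma$.

An action is a list of nonnegative scalar variables. Each main junction $(i,b)$ holds *registers* $y_{\sigma,e}$ and *gates* $z_{e,e'}$, for $\sigma\in\{0,1\}$ and $e,e'\in[q]$. They are subject to
$$\sum_ey_{\sigma,e}\le A^i,\qquad z_{e,e'}\ge y_{0,e}+y_{1,e'}-A^i. \tag{10}$$
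There are no other constraints. We lay four kinds of wires, using fresh variables except where a register or gate is named.

1. An *input wire* has as its root the register $y_{\sigma,e}$ of $(0,b)$. It follows the input connector to the source $(b,\sigma,e)$, and has length $2L+K$.
2. A *stage wire* has as its root the register $y_{\sigma,e}$ of $(i,b)$, where $i\ge1$. Its leaves are the gates $z_{b_i,e}$ of all junctions $(i-1,b')$ such that $b'$ agrees with $b$ outside digit $i$, and $b_i'$ has parity $\sigma$ and is far from $b_i$. It follows a shortest-path tree of the module. It has depth at most $m$ and at least $q/4$ leaves, and its root has one child.
3. An *output wire* has its root at $o_a$, and its leaf is the gate $z_{1,1}$ of $(K,a)$. It has length $L$.
4. A *return wire* has its root at a source $(a,\sigma,e)$ and its leaf at $o_a$. It passes through the input connector and the main junctions $(0,a),\dots,(K,a)$. It has length $3L+3K$.

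The spatial cost of an edge is the sum of its wire terms. No variable belongs to two wires, so this cost is $\ell_S$-smooth.

The temporal costs are sums of *links* $\frac{\ell_T}{8q}(x_t-x'_{t-1})^2$ between two variables of one agent. At each source, the leaf $x$ of the input wire is linked to the root $x'$ of the return wire. At $o_a$, the leaf $x$ of each return wire is linked to the root $x'$ of the output wire. The Hessian at an agent is $\ell_T/(4q)$ times the Laplacian of a star with at most $2q$ edges, so its norm is at most $\ell_T$.

Each agent holds at most $n=2q^2+4q$ variables, and we pad all actions to this dimension. All node costs are $\frac\mu2\|x\|^2$, so $\theta=0$. Assumption 2.1 holds.

At time $0$, every return-wire root equals $M$, and all other variables equal $0$. Playing $0$ at all times is feasible, so for every $H$,
$$0<\mathrm{OPT}\le\tfrac{\ell_T}4\,q^KM^2. \tag{11}$$

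### Step 4: The plans of LPC

Consider any plan made at time $t$, and a free variable $x$ at time $t$ that is not a register. Increasing $x$ is feasible, so the partial derivative of the cost in $x$ is nonnegative. The Hessian has diagonal entries at most $\bar\ell$ and nonpositive off-diagonal entries, and all variables are nonnegative. Therefore
$$x\ge\eta x'\ \text{ if $x'$ is adjacent to $x$ in a wire},\qquad x\ge\eta_Tx'_{t-1}\ \text{ if $x$ is linked to $x'_{t-1}$}. \tag{12}$$
Stage wires have no links. The same derivative condition thus gives (7) on every stage wire whose variables are all free.

**Lemma C.3.** *If every return-wire root is at least $M$ at time $t-1$, then at time $t$ each agent $o_a$ sets its output-wire root to at least $\eta^LA^K$.*

*Proof.* All values below are the time-$t$ values in the plan of $o_a$. By (8), the aligned junctions and the stage wires rooted at them are free. We prove by induction on $i$ that every aligned junction $(i,b)$ satisfies
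$$y_{\sigma,e}=A^i\ \text{ if }e=a_{j_\sigma(i,b)},\qquad y_{\sigma,e}=0\ \text{ otherwise}. \tag{13}$$
Call a register *correct* in the first case and *incorrect* in the second.

*Incorrect registers vanish.* Set all free time-$t$ variables on the wire of an incorrect register to zero. We check that this is feasible and that every cost term involving these variables becomes zero. Lowering the register only relaxes (10).

- If $i=0$, the source is not free, by Lemma C.2. Hence no free variable on the wire has a link, and the fixed variables on it are zero.
- If $i\ge1$, the leaves are gates $z_{a_i,e}$ at aligned junctions of level $i-1$. By (9) and induction, $y_{1,e}=0$ at those junctions, so (10) allows the gates to be zero.

The change would strictly reduce the cost unless the variables were already zero.

*The child of a correct register is at least $3A^i/\eta$.*

- If $i=0$, the whole input wire is free, by Lemma C.2. By (12), the child is at least $\eta^{2L+K-1}\eta_TM=3/\eta$.
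- If $i\ge1$, then (9), (10) and induction show that every leaf is at least $A^{i-1}$. By Lemma C.1, the child is at least $\nu(q/4)\alpha^mA^{i-1}=3A^i/\eta$.

*Correct registers equal $A^i$.* Let $y_{0,e}$ and $y_{1,e'}$ be the correct registers, and suppose that one of them is below $A^i$. Increase it slightly. If $z_{e,e'}\le A^i$, increase this gate by the same amount. The change is feasible because the other registers vanish. The derivative of the cost in this direction is at most
$$2\bar\ell A^i-\ell_S\xi\zeta\cdot3A^i/\eta=-\bar\ell A^i<0.$$
This contradicts optimality, and proves (13).

At $(K,a)$ we have $j_0=j_1=K+1$, so (13) and (10) give $z_{1,1}\ge A^K$. Applying (12) along the output wire proves the lemma. ∎

### Step 5: The competitive ratio

Put $G=A\eta^{6\chi+22}$, so that $G^K=A^K\eta^{6L+4K}$. As the module grows, $q=d^{m-o(m)}$, $\chi=o(m)$ and $m_+/m\to1$. Hence
$$G^{2/m_+}\longrightarrow(d\alpha)^2=\Lambda. \tag{14}$$

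*Proof of (a).* Take $H=1$. We first show that all output-wire roots vanish in $x^*$. Drop the gate inequalities from (10). In this relaxed problem, all variables outside the input wires are zero at the optimum. For each $(b,\sigma)$, the $q$ input wires are interchangeable. By uniqueness of the optimum, their registers are equal, and hence at most $1/q\le\frac12$. The dropped inequalities then hold, so the relaxed optimum is $x^*$.

Strong convexity and Lemma C.3 now give $\Phi(x)-\mathrm{OPT}\ge\frac\mu2q^K(\eta^LA^K)^2$. By (11),
$$\frac{\Phi(x)}{\mathrm{OPT}}-1\ \ge\ \frac{2\mu\eta_T^2}{9\ell_T}\big(\eta^{3L+K}A^K\big)^2\ \ge\ \frac{2\mu\eta_T^2}{9\ell_T}\,G^{2K}.$$
By (14), we can fix $\Gamma$ with $G^{2/m_+}>\Lambda-\epsilon$. Since $K=\lceil r/m_+\rceil$, the right side exceeds $(\Lambda-\epsilon)^r$ for all large $r$.

*Proof of (b).* Since $\Lambda>1$, we can fix $\Gamma$ with $G>1$. Take $r$ large enough that $G^K\ge3/\eta_T^2$.

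Suppose that all return-wire roots are at least $M$ at time $t-1$. By Lemma C.3, all output-wire roots are at least $\eta^LA^K$ at time $t$. By (8), the whole return wire of a source is free in that source's own plan at time $t+1$. By (12), the source sets its return-wire root to at least
$$\eta^{3L+3K}\cdot\eta_T\cdot\eta^LA^K=\tfrac13\eta_T^2G^KM\ge M.$$
The hypothesis of Lemma C.3 therefore holds for every odd $t$. The node costs alone give
$$\Phi(x)\ge\lceil H/2\rceil\cdot\tfrac\mu2\,q^K(\eta^LA^K)^2.$$
The bound (11) does not depend on $H$, so the competitive ratio is infinite.

In both parts, $n$ depends only on $\Gamma$, and no estimate depends on $k$. ∎

## D Proof of Theorem 3.7

We omit the time index.

*Upper bound.* Let $\delta=x^*-\theta$, and let $F_{uw}$ be the corresponding differences of spatial gradients. The first-order conditions for $x^*$ and $\theta$, together with the normalization, give
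$$\mu\|\delta_u\|^2+\sum_w\langle F_{uw},\delta_u\rangle\le\Delta\|\delta_u\|.$$
Choose $\mu'\in(0,\mu)$ with $d\,\beta(\Delta,\ell_S/\mu')<1$. Then (V) holds with $\mu'$ on the set $U=\{u:\|\delta_u\|>\Delta/(\mu-\mu')\}$. Lemma A.1 gives $\|x^{*u}-\theta^u\|\le C$ for all $u$.

Now apply Lemma A.1 to the plan of $v$ minus $x^*$, with $U=N_v^{r-1}$. The squared error of $v$ is at most $C\sum_{j\ge r}\Lambda^j=O(\Lambda^r)$.

*Lower bound.* Take $n=1$, with feasible sets $[0,\infty)$. Let the network be a single wire that is a complete $d$-ary tree of depth $R>r$. Internal vertices have node cost $\frac\mu2x^2$. Leaves have node cost $\frac\mu2(x-\vartheta)^2$, for a common $\vartheta\in\{0,1/\ell_S\}$. Both instances are normalized, and the root cannot distinguish them.

If $\vartheta=0$, then $x^*=0$. If $\vartheta=1/\ell_S$, the first-order conditions imply (7), and they show that every leaf is at least $\mu\vartheta/(\mu+\ell_S)$. By Lemma C.1, each child of the root is $\Omega((d\alpha)^R)$. As in (12), the root is at least $\eta$ times any of its children.

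The optimal actions of the root in the two instances thus differ by $\Omega(\Lambda^{R/2})$. Every algorithm therefore has individual error $\Omega(\Lambda^R)$. Take $R=r+1$ when $\Lambda<1$, and let $R\to\infty$ when $\Lambda>1$. ∎
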